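# MMSE Dimension of Discrete-Continuous Mixtures: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X$ have a discrete-continuous mixed distribution whose absolutely continuous part has weight $\rho$. Wu and Verdú showed that the minimum mean-square error (MMSE) of $X$ given $\sqrt{\mathsf{snr}}X+N$ is $(\rho+o(1))\,\mathsf{var}N/\mathsf{snr}$ when the independent noise $N$ is Gaussian or has a suitably regular density. We give a short proof that works for every independent noise of finite positive variance. Hard thresholding gives the upper bound, and continuity of translation in $L^1$ gives the lower bound. No differentiation theorem for measures is needed. For the same class of noises, we also give short proofs of their theorems on discrete side information and on inputs with i.i.d. digits.**

***Index Terms*—Hard thresholding, high-SNR asymptotics, minimum mean-square error (MMSE), MMSE dimension, non-Gaussian noise, Rényi information dimension.**

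## I. Introduction

### A. Basic Setup

An observer who sees a random variable through weak additive noise can always use the observation itself as the estimate. The MMSE dimension of Wu and Verdú [1] is the fraction of the resulting error that survives when the prior is used optimally. This paper concerns the evaluation of that fraction.

Write

$$\mathsf{mmse}(X\,|\,Y)=\inf_g \mathbb{E}[(X-g(Y))^2], \tag{1}$$

where $g$ ranges over Borel functions. Throughout, $X$ and $N$ are independent real random variables with $0<\mathsf{var}N<\infty$. No moment of $X$ is assumed to exist. The quantity

$$\mathsf{mmse}(X,N,\mathsf{snr})=\mathsf{mmse}(X\,|\,\sqrt{\mathsf{snr}}X+N) \tag{2}$$

is at most $\mathsf{var}N/\mathsf{snr}$, the error of the centered and rescaled observation.

### B. Main Contributions

Suppose that

$$P_X=(1-\rho)\nu_{\mathrm d}+\rho\,\nu_{\mathrm c},\qquad 0\le\rho\le1, \tag{3}$$

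where $\nu_{\mathrm d}$ is a discrete and $\nu_{\mathrm c}$ an absolutely continuous probability measure. The atoms may be dense, and the density may be unbounded and discontinuous. The main theorem of Wu and Verdú [1, Th. 15] states that, for Gaussian $N$,

$$\mathsf{mmse}(X,N,\mathsf{snr})=\frac{\rho\,\mathsf{var}N}{\mathsf{snr}}+o\left(\frac1{\mathsf{snr}}\right),\qquad \mathsf{snr}\to\infty. \tag{4}$$

They also obtain (4) for non-Gaussian noise in the following cases:

- $\rho=0$ and $N$ has a density [1, Th. 10];
- $\rho=1$ and $N$ has a bounded density with suitable polynomial decay [1, Th. 11];
- $\rho=1$ and $X$ has a bounded continuous density [1, Th. 12];
- $\rho$ is arbitrary and the density of $N$ satisfies the hypotheses of Doob's relative limit theorem [1, Remark 4], [2].

We prove (4) for every noise of finite positive variance, by a single argument that covers all of these cases. The whole proof consists of Sections II-B, III-B, and III-C. Besides the definition of conditional expectation, it uses dominated convergence, Fatou's lemma, and continuity of translation in $L^1(\mathbb R)$.

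Two observations account for its brevity.

1. One need not show that the observer can tell the two components of (3) apart. Discarding the discrete component gives a lower bound, and an explicit estimator matches it.
2. The posterior mean need not be studied pointwise, where it is a ratio of convolutions. Its $L^1$ norm involves no denominator and can be bounded directly.

Section IV treats three further results of [1], namely its Theorems 8, 9, and 16. None of them is used in the proof of (4).

### C. Related Work

In [1], (4) is assembled from the two pure cases and a theorem on discrete side information. The proofs [1, Appendices C–E] rely on differentiation of Radon measures, Doob's theorem, and almost-everywhere convergence of approximate identities. Barletta, Dytso, and Shamai [3] use similar tools to find almost-sure limits of the normalized error, with Doob-type conditions on the noise in the mixed case. We do not address almost-sure convergence. For Gaussian noise, the lower bound in (4) also follows from the analysis of the Ziv–Zakai bound by Jeong, Dytso, and Cardone [4, Th. 4].

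Two works are closest to the present argument. Bryc and Smoleński [5] showed that, for integrable $W$, the conditional expectation $\mathbb E[W\,|\,X+\epsilon N]$ tends to $\mathbb E[W\,|\,X]$ if $X$ is absolutely continuous, and to $\mathbb E[W\,|\,X,N]$ if $X$ is discrete. With $W=N$, their results already imply the cases $\rho=0$ and $\rho=1$ for general noise. In particular, the $L^1$ convergence proved directly in Section III-C is an instance of their theorem, and no novelty is claimed for it. Lara Benitez [6, Lemma 11.1] gives a short proof of (4) when the noise is Gaussian and the input is a finite mixture of Gaussians and point masses. That proof also treats the two bounds separately, and it obtains the lower one by revealing the component label.

The exchange of input and noise in Section II-B is from [1, Sec. II-D]. The estimator in Section III-B is classical hard thresholding (see, e.g., [7]), applied around several points.

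### D. Organization

Section II gives the definitions and restates the problem as one of estimating the noise. Section III proves the main theorem. Section IV deals with side information, information dimension, and self-similar inputs, with proofs in the appendices. Section V concludes.

## II. MMSE Dimension

### A. Definitions

*Definition 1 ([1]):* The *lower* and *upper MMSE dimensions* $\underline{\mathscr D}(X,N)$ and $\overline{\mathscr D}(X,N)$ are the lower and upper limits, as $\mathsf{snr}\to\infty$, of

$$\frac{\mathsf{snr}\cdot\mathsf{mmse}(X,N,\mathsf{snr})}{\mathsf{var}N}. \tag{5}$$

If the limit exists, it is written $\mathscr D(X,N)$.

*Definition 2 (Rényi [8]):* The *lower* and *upper information dimensions* $\underline d(X)$ and $\bar d(X)$ are the lower and upper limits, as the integer $n\to\infty$, of

$$\frac{H(\lfloor nX\rfloor)}{\log n}. \tag{6}$$

If the limit exists, it is written $d(X)$. Logarithms are natural.

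### B. Estimating the Noise

Subtracting $\mathbb EN$ from the observation and dividing by $\sqrt{\mathsf{snr}}$ gives $X+\epsilon N_0$, where $\epsilon=\sqrt{\mathsf{var}N/\mathsf{snr}}$ and $N_0$ is the standardized noise. In all proofs we may therefore assume that

$$\mathbb EN=0,\qquad \mathbb EN^2=1,\qquad Y=X+\epsilon N,\qquad \epsilon\downarrow0. \tag{7}$$

Every estimator of $X$ can be written as $Y-\epsilon g(Y)$, and its error is $\epsilon(N-g(Y))$. Hence the ratio (5) equals

$$m(\epsilon)\triangleq\mathsf{mmse}(N\,|\,Y)\in[0,1]. \tag{8}$$

## III. Evaluation of MMSE Dimension

### A. Mixed Distribution

The argument applies to every input, including those with a singular continuous component.

*Theorem 1:* Let $X$ be arbitrary, and let $N$ be independent of $X$ with $0<\mathsf{var}N<\infty$. Let $\rho_{\mathrm d}$ be the total mass of the atoms of $P_X$, and $\rho_{\mathrm c}$ the mass of its absolutely continuous part. Then

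$$\rho_{\mathrm c}\le\underline{\mathscr D}(X,N)\le\overline{\mathscr D}(X,N)\le1-\rho_{\mathrm d}. \tag{9}$$

In particular, if $P_X$ has the form (3), then

$$\mathscr D(X,N)=\rho. \tag{10}$$

Rényi [8] proved that $d(X)=\rho$ whenever (3) holds and $H(\lfloor X\rfloor)<\infty$. For such inputs, (10) therefore says that the MMSE dimension equals the information dimension.

### B. Proof of the Upper Bound

Fix a finite set $F$ of atoms and a threshold $K>0$. Let $\tau(t)=t\mathbf 1_{\{|t|\le K\}}$, and estimate $N$ by

$$g_\epsilon(Y)=\sum_{a\in F}\tau\left(\frac{Y-a}{\epsilon}\right)=\sum_{a\in F}\tau\left(N+\frac{X-a}{\epsilon}\right). \tag{11}$$

At each sample point, the term indexed by $a$ equals $\tau(N)$ if $X=a$, and vanishes for all small $\epsilon$ otherwise. Thus $g_\epsilon(Y)\to\tau(N)\mathbf 1_{\{X\in F\}}$. Since $|g_\epsilon|\le K|F|$, dominated convergence and independence give

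$$\limsup_{\epsilon\downarrow0}m(\epsilon)\le\mathbb E\left[\left(N-\tau(N)\mathbf 1_{\{X\in F\}}\right)^2\right]=1-\mathbb P\{X\in F\}\,\mathbb E\left[N^2\mathbf 1_{\{|N|\le K\}}\right]. \tag{12}$$

As $K\to\infty$ and $F$ increases to the set of all atoms, the right side tends to $1-\rho_{\mathrm d}$. ∎

### C. Proof of the Lower Bound

Assume $\rho_{\mathrm c}>0$. Let $V$ be independent of $N$ and distributed as the normalized absolutely continuous part of $P_X$, with density $f$. Put $Z_\epsilon=\mathbb E[N\,|\,V+\epsilon N]$. Since $P_X\ge\rho_{\mathrm c}P_V$, the mean-square error of any estimator of $N$ under the input $X$ is at least $\rho_{\mathrm c}$ times its error under the input $V$. Therefore

$$m(\epsilon)\ge\rho_{\mathrm c}\,\mathbb E[(N-Z_\epsilon)^2]. \tag{13}$$

Let $\omega(t)=\int|f(y-t)-f(y)|\,\mathrm dy$. Write the sign of $Z_\epsilon$ as $s(V+\epsilon N)$, where $s$ is Borel, depends on $\epsilon$, and satisfies $|s|\le1$. Then

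$$\begin{aligned}
\mathbb E|Z_\epsilon|&=\mathbb E[N\,s(V+\epsilon N)]&&(14)\\
&=\mathbb E\left[N\int s(y)\big(f(y-\epsilon N)-f(y)\big)\,\mathrm dy\right]&&(15)\\
&\le\mathbb E\big[|N|\,\omega(\epsilon N)\big]\longrightarrow0,&&(16)
\end{aligned}$$

where

- (14): by the definition of conditional expectation;
- (15): by integrating over $V$, the subtracted term contributing nothing because $\mathbb EN=0$;
- (16): by $|s|\le1$ and dominated convergence, since $\omega\le2$ and $\omega(t)\to0$ as $t\to0$ by continuity of translation in $L^1(\mathbb R)$.

Every sequence $\epsilon\downarrow0$ thus has a subsequence along which $Z_\epsilon\to0$ almost surely. Applying Fatou's lemma to (13) gives $\liminf_{\epsilon\downarrow0}m(\epsilon)\ge\rho_{\mathrm c}\,\mathbb EN^2=\rho_{\mathrm c}$. This completes the proof of Theorem 1. ∎

*Remark 1:* The same proof applies to random vectors in $\mathbb R^k$. Read $|\cdot|$ as the Euclidean norm, $\mathsf{var}N$ as $\mathbb E|N-\mathbb EN|^2$, the sign of $z\neq0$ as $z/|z|$, and the products in (14) and (15) as inner products.

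## IV. Further Results for General Inputs

### A. Discrete Side Information

The original proof of (10) passes through [1, Th. 9], which Section III avoids. That theorem also has a short proof, and it too needs no regularity of the noise.

*Theorem 2:* Let $X$ be arbitrary, let $U$ take countably many values, and let $N$ be independent of $(X,U)$ with $0<\mathsf{var}N<\infty$. Then

$$\mathsf{mmse}(X\,|\,\sqrt{\mathsf{snr}}X+N)-\mathsf{mmse}(X\,|\,\sqrt{\mathsf{snr}}X+N,\,U)=o\left(\frac1{\mathsf{snr}}\right). \tag{17}$$

Hence revealing $U$ changes neither the lower nor the upper MMSE dimension.

*Proof:* Appendix A. ∎

### B. Relationship to Information Dimension

For Gaussian noise, the ratio (6) is asymptotically an average of the ratio (5). This gives the sandwich bound [1, Th. 8], which we include for use in Theorem 4. As in [1], the proof rests on the I-MMSE identity [9]. Theorem 2 allows us to apply that identity to bounded inputs only.

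*Theorem 3:* If $N$ is Gaussian and $H(\lfloor X\rfloor)<\infty$, then

$$H(\lfloor nX\rfloor)=\int_0^{\log n}m(e^{-t})\,\mathrm dt+o(\log n), \tag{18}$$

and consequently

$$\underline{\mathscr D}(X,N)\le\underline d(X)\le\bar d(X)\le\overline{\mathscr D}(X,N). \tag{19}$$

*Proof:* Appendix B. ∎

Theorems 1 and 3 together recover the formula of Rényi quoted in Section III-A.

### C. Self-Similar Input

The last result is [1, Th. 16].

*Theorem 4:* Let $M\ge2$ be an integer and $X=\sum_{j\ge1}D_jM^{-j}$, where the $D_j$ are i.i.d. with distribution $P$ on $\{0,\dots,M-1\}$. For every independent $N$ with $0<\mathsf{var}N<\infty$, there is a function $\Phi:\mathbb R\to[0,1]$ with period $2\log M$ such that

$$\mathsf{mmse}(X,N,\mathsf{snr})=\frac{\mathsf{var}N}{\mathsf{snr}}\big(\Phi(\log\mathsf{snr})+o(1)\big). \tag{20}$$

Hence $\underline{\mathscr D}(X,N)=\inf\Phi$ and $\overline{\mathscr D}(X,N)=\sup\Phi$. If $N$ is Gaussian, the mean of $\Phi$ over a period is $d(X)=H(P)/\log M$.

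*Proof:* Appendix C. ∎

As in [1, Th. 16], the function $\Phi$ is allowed to be constant. Its oscillation for the Cantor distribution is exhibited numerically in [1, Sec. V-B].

## V. Conclusion

The MMSE dimension of a discrete-continuous mixture is determined by two facts. At an atom, thresholding recovers the noise. Under a density, a small shift barely changes the law of the input, so the observation reveals almost nothing about the noise. Neither fact depends on the shape of the noise distribution, which is why finite variance suffices. The second-order expansion [1, Th. 13] requires smoothness of the input and is not treated here.

## Appendix A: Proof of Theorem 2

Let $R=N-\mathbb E[N\,|\,Y]$ and $\Delta=\mathbb E[R\,|\,Y,U]$, so that $\|\Delta\|_2\le\|R\|_2\le1$. The substitution of Section II-B also applies to estimators that use $U$. We must therefore show that

$$0\le\mathsf{mmse}(N\,|\,Y)-\mathsf{mmse}(N\,|\,Y,U)=\mathbb E[N\Delta]\longrightarrow0. \tag{21}$$

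Fix a value $u$ and let $h(X)=\mathbb P\{U=u\,|\,X\}$. Choose a Borel function $s$ with $|s|\le1$ such that $s(Y)$ is the sign of $\Delta$ on $\{U=u\}$. For every bounded continuous $\phi$,

$$\begin{aligned}
\mathbb E\big[|\Delta|\mathbf 1_{\{U=u\}}\big]&=\mathbb E\big[R\,s(Y)\mathbf 1_{\{U=u\}}\big]&&(22)\\
&=\mathbb E[R\,s(Y)h(X)]&&(23)\\
&=\mathbb E[R\,s(Y)(h(X)-\phi(Y))]&&(24)\\
&\le\|h(X)-\phi(Y)\|_2,&&(25)
\end{aligned}$$

where

- (22): by the definition of $\Delta$;
- (23): $R\,s(Y)$ is a function of $(X,N)$, and $\mathbb P\{U=u\,|\,X,N\}=h(X)$ by independence;
- (24): by $\mathbb E[R\,|\,Y]=0$;
- (25): by the Cauchy–Schwarz inequality.

As $\epsilon\downarrow0$, the bound (25) tends to $\|h(X)-\phi(X)\|_2$. This can be made arbitrarily small, because bounded continuous functions are dense in $L^2(P_X)$. Hence the left side of (22) tends to zero for each $u$.

Now let $B=\{U\in F,\ |N|\le K\}$, where $F$ is finite. Then

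$$\mathbb E[N\Delta]\le K\sum_{u\in F}\mathbb E\big[|\Delta|\mathbf 1_{\{U=u\}}\big]+\|N\mathbf 1_{B^{\mathrm c}}\|_2. \tag{26}$$

Letting $\epsilon\downarrow0$ and then enlarging $F$ and $K$ proves (21). ∎

## Appendix B: Proof of Theorem 3

We use the I-MMSE identity [9, Th. 1]: if $N$ is standard Gaussian and $\mathbb EX^2<\infty$, then

$$I(X;\sqrt{\mathsf{snr}}X+N)=\frac12\int_0^{\mathsf{snr}}\mathsf{mmse}(X,N,\gamma)\,\mathrm d\gamma. \tag{27}$$

The link between this mutual information and information dimension is due to Guionnet and Shlyakhtenko [10]. We derive the form we need by a standard quantization argument.

Suppose first that $0\le X<1$. Put $Q=\lfloor nX\rfloor$ and $S=nX+N$. By the chain rule,

$$I(X;S)=H(Q)-H(Q\,|\,S)+I(X;S\,|\,Q). \tag{28}$$

The last two terms are bounded uniformly in $n$:

- $H(Q\,|\,S)\le H(\lfloor S\rfloor-Q)\le H(\lfloor N\rfloor)+\log2$, because $\lfloor S\rfloor-Q-\lfloor N\rfloor\in\{0,1\}$;
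- $I(X;S\,|\,Q)\le\frac12\log2$ by the Gaussian capacity bound, because $0\le nX-Q<1$.

Take $\mathsf{snr}=n^2$ in (27) and substitute $\gamma=e^{2t}$ on $[1,n^2]$. This gives (18) with an $O(1)$ remainder.

For general $X$, let $U=\lfloor X\rfloor$ and $X'=X-U$. Since $\lfloor nX\rfloor=nU+\lfloor nX'\rfloor$, replacing $X$ by $X'$ changes the left side of (18) by at most $H(U)$. The pairs $(X+\epsilon N,U)$ and $(X'+\epsilon N,U)$ determine each other. Theorem 2, applied to both inputs, therefore shows that the replacement changes $m(\epsilon)$ by $o(1)$. This proves (18), and division by $\log n$ gives (19). ∎

## Appendix C: Proof of Theorem 4

The two ideas used here, monotonicity across scales and removal of the integer part, come from [1, Appendix F]. Reducing the observation modulo one combines them in a single chain of inequalities.

If $P$ is a point mass, then $X$ is constant and $\Phi=0$. Otherwise $0<X<1$ almost surely. Write $MX=D_1+X'$, where $X'$ has the law of $X$ and the variables $D_1$, $X'$, and $N$ are independent. Let $y^\circ=y-\lfloor y\rfloor$ and $m^\circ(\epsilon)=\mathsf{mmse}(N\,|\,Y^\circ)$. From

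$$M\left(X+\frac{\epsilon}{M}N\right)=D_1+(X'+\epsilon N) \tag{29}$$

we obtain

$$m(\epsilon)\le m(\epsilon/M)\le m^\circ(\epsilon/M)\le m^\circ(\epsilon). \tag{30}$$

The first inequality follows by revealing $D_1$. The second holds because reduction modulo one can only increase the MMSE. The third holds because $(X'+\epsilon N)^\circ$ is a function of $(X+\epsilon N/M)^\circ$.

Consequently $\Psi(\epsilon)=\lim_{k\to\infty}m(\epsilon M^{-k})$ exists, and it satisfies $\Psi(\epsilon/M)=\Psi(\epsilon)$ and $m\le\Psi\le m^\circ\le1$. With $\Phi(t)=\Psi(e^{-t/2})$, (20) will follow once we show that $m^\circ-m\to0$.

Let $c$ be the projection onto $[-K,K]$, and choose $g:\mathbb R\to[-K,K]$ with $g(Y)=c(\mathbb E[N\,|\,Y])$. Since $c$ is 1-Lipschitz, $\|c(N)-g(Y)\|_2\le\sqrt{m(\epsilon)}$. Hence

$$\sqrt{m^\circ(\epsilon)}\le\|N-g(Y^\circ)\|_2\le\|N-c(N)\|_2+\sqrt{m(\epsilon)}+2K\sqrt{\mathbb P\{Y\notin[0,1)\}}. \tag{31}$$

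The probability tends to zero because $0<X<1$ almost surely. Letting $\epsilon\downarrow0$ and then $K\to\infty$ gives $\sqrt{m^\circ}-\sqrt m\to0$. Both terms lie in $[0,1]$, so $m^\circ-m\to0$, which proves (20).

For Gaussian $N$, (18) and (20) show that $H(\lfloor nX\rfloor)/\log n$ converges to the mean of $\Phi$ over a period. Along $n=M^k$, this ratio equals $H(P)/\log M$. ∎
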